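# Six Qubits Suffice: Ancilla-Free T-Count Optimization Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local optimizers for quantum circuits, such as OAC [2] and POPQC [14], settle for optimality of short segments because global optimization is considered intractable. The known hardness proofs need a growing number of qubits, whereas many of the circuits that these optimizers target are long and narrow. On a fixed number of qubits, a circuit can be multiplied out in polynomial time. Whether its T-count can also be minimized in polynomial time has, to our knowledge, remained open.

In this paper, we prove that on six or more qubits it cannot, unless NP ⊆ BPP. For every fixed $q\ge6$, deciding whether a $q$-qubit Clifford+T circuit has an exact, ancilla-free equivalent with at most $t$ T gates is NP-complete under randomized reductions. The hardness persists for additive error $n^{1/8}$, where $n$ is the number of gates. In the same setting, no efficiently checkable and always attainable form of local optimality implies T-optimality, unless the polynomial hierarchy collapses.

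The proof rests on a new way to obtain exact T-count lower bounds for long circuits. We pad a circuit with random rotations on two qubits and show that every near-optimal implementation must repeatedly return to a rigid form. Its cost can then be counted one segment at a time.

## 1 Introduction

Fault-tolerant quantum computers are expected to run circuits with millions of gates. Under common error-correcting schemes, Clifford gates are cheap and T gates are expensive. The number of T gates, or *T-count*, is therefore a central objective in circuit optimization.

Finding a globally optimal circuit is hard in general [9, 21], and recent work pursues a weaker goal. Arora et al. [2] introduced *local optimality*, which asks that an oracle optimizer be unable to improve any short segment. Liu et al. [14] attain it with a parallel algorithm, POPQC. They find that it loses very little against running the oracle on the entire circuit.

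The hardness results that motivate this approach say nothing about narrow circuits. They encode a hard problem in the question of whether a circuit is the identity or a Clifford. On few qubits, matrix multiplication answers that question. Yet narrow circuits are prominent in the evaluation of POPQC, where one family has five to eight qubits and up to 2.2 million gates. Moreover, on one qubit, local optimality for T-count *is* global optimality: a circuit in which no two neighboring T gates can be merged has minimum T-count [8, 16].

It is thus natural to hope that narrow circuits can be optimized exactly, perhaps by a stronger local rule. Gosset et al. [8] studied the T-count problem as a function of the dimension $N$ and the target count $t$, and solved it in time $N^t\,\mathrm{poly}(N,t)$. Mosca and Mukhopadhyay [17] proposed a heuristic aimed at time $\mathrm{poly}(N,t)$. We know of no earlier result that gives evidence against polynomial time for fixed $N$.

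In this paper, we show that the problem is NP-complete under randomized reductions already for $N=64$ (Theorem 15). Throughout, circuits are unitary Clifford+T circuits, equivalence is exact up to a global phase, and no ancillas may be added.

The difficulty lies in the lower bound. A reduction can suggest how to implement a unitary, but a competing circuit is free to entangle the qubits in any other way. The standard lower bound, the denominator exponent, is computable in polynomial time, so it cannot by itself detect the answer to a hard problem.

We use that bound to constrain the competitor. Two qubits run a long random sequence of rotations on which the denominators grow at the maximum rate. We prove that a circuit keeping up with this sequence must, at many moments, hold these two qubits apart from the rest. Between two such moments, we can determine its cost exactly. This lets us impose constraints on the intermediate states of the other four qubits, and those constraints encode graph coloring.

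The paper makes the following contributions, each for a fixed number $q\ge 6$ of qubits:

- A proof that random padding forces structure on all near-optimal circuits (Section 5).
- An exact account of the T-count of padded circuits (Section 6).
- NP-hardness of T-count optimization under randomized reductions, even with additive error $n^{1/8}$ (Section 7).
- A proof that T-optimality has no efficient local criterion, unless the polynomial hierarchy collapses (Section 7).

## 2 Background

This section fixes notation and states the published results that we use. The number of qubits $q$ is fixed and $N=2^q$. Constants hidden by $O(\cdot)$ depend only on $q$.

### 2.1 Gates and Circuits

A **Pauli** is a tensor product of $I,X,Y,Z$ with a sign $\pm1$. In sets and groups of Paulis, we ignore phases. A **Clifford** is a unitary that maps Paulis to Paulis under conjugation. For a Pauli $P\ne\pm I$, the **rotation** about $P$ is $R(P)=e^{-i\pi P/8}$. Its inverse is $R(-P)$, and its square is a Clifford.

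We write $M[v]=MvM^\dagger$. We write $M\simeq M'$ if $M'M^{-1}$ is a Clifford, up to phase. Cliffords can be moved past rotations, because $CR(P)=R(C[P])C$.

### 2.2 Quantum Circuit Optimization

The **T-count** $\mathcal T(U)$ is the least number of T gates in an ancilla-free Clifford+T circuit equal to $U$ up to phase. Equivalently, it is the least $t$ such that $U\simeq R(P_t)\cdots R(P_1)$ for some Paulis $P_i$ [8].

We identify a Hermitian operator with its vector of Pauli coefficients. The map $v\mapsto M[v]$ is then a real orthogonal matrix $\widehat M$, the **channel matrix**. It is a signed permutation for a Clifford, and it has entries in $\mathbb Z[1/\sqrt2]$ for a Clifford+T unitary. Suppose that $M$ commutes with $Z$ on one qubit, and restrict $M$ to an eigenspace of that $Z$. Each channel entry of the restriction is a sum or difference of two entries of $\widehat M$.

We use two published facts.

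**Fact A** [6]. If a single-qubit unitary $w$ has channel entries in $\mathbb Z[1/\sqrt2]$, then it is a Clifford+T unitary up to phase. Its T-count is the least $k$ for which $\sqrt2^{\,k}\widehat w$ has entries in $\mathbb Z[\sqrt2]$.

**Fact B** [18]. Modulo phases, the Clifford group is a maximal finite subgroup of the unitary group.

### 2.3 Denominators

Let $\zeta=e^{i\pi/8}$. We take all gates to have entries in $\mathbb Z[\zeta,1/2]$. The prime $2$ is totally ramified in $\mathbb Q(\zeta)$. Hence the 2-adic valuation $\nu$, with $\nu(2)=1$, extends uniquely and is invariant under Galois conjugation.

The **denominator exponent** of a number is $\operatorname{sde}(x)=-2\nu(x)$, so that $\operatorname{sde}(1/\sqrt2)=1$. It is additive on products, and the sde of a sum is at most the largest sde of a term. We measure matrices in two bases.

- In the Pauli basis, $\operatorname{sde}(v)$ and $\operatorname{sde}(\widehat M)$ denote the largest sde of a coefficient.
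- In the computational basis, the **height** $\operatorname{ht}$ of a number, vector or matrix is *twice* the largest sde of an entry.

An invertible matrix has a Smith form $M=S_1\Sigma S_2$, where $\Sigma$ is diagonal and $S_1^{\pm1},S_2^{\pm1}$ have height $0$. The heights $e_1\ge\dots\ge e_N$ of the diagonal entries are the **exponents** of $M$. The sum of the first $k$ is the largest height of a $k\times k$ minor. If $M$ is unitary, then $M^{-1}=M^\dagger$ shows that its exponents are symmetric about $0$.

We measure the exponents of $\widehat M$ by sde. Since $\widehat M$ is $M\otimes\overline M$ in another fixed basis, these exponents are the numbers $(e_i+e_j)/2$, up to $O(1)$. In particular, $\operatorname{sde}(\widehat M)=\operatorname{ht}(M)\pm O(1)$.

A vector over $\mathbb Z[\zeta,1/2]$ is **tame** if all of its Galois conjugates have Euclidean length at most $1$. Galois conjugation commutes with complex conjugation, so unitaries and orthogonal projectors over this ring preserve tameness. We need two observations.

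1. A nonzero tame number or vector has $\operatorname{sde}\ge0$. Indeed, the field norm of a nonzero $x\in\mathbb Z[\zeta,1/2]$ is an odd integer times $2^{8\nu(x)}$.
2. For $D\ge1$, there are only $2^{O(D)}$ channel matrices over $\mathbb Z[1/\sqrt2]$ with $\operatorname{sde}\le D$. Their entries $(a+b\sqrt2)/\sqrt2^{\,D}$ are tame, so $|a|,|b|\le2^{D/2}$.

## 3 Chains of Rotations

We first describe how denominators change along a circuit. Let $v\neq0$ have Pauli coefficients in $\mathbb Q(\sqrt2)$. Its **leading set** $\operatorname{lead}(v)$ consists of the Paulis whose coefficients have the largest sde. We view sets of Paulis as vectors over $\mathbb F_2$. Let $\Phi_P$ be the linear map that sends $Q$ to $\{Q,PQ\}$ if $Q$ anticommutes with $P$, and to $\emptyset$ otherwise. Its image consists of the sets that are closed under multiplication by $P$ and whose members all anticommute with $P$. This image has dimension $N^2/4$.

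**Lemma 1 (Effect of a Rotation).** *Conjugation by $R(P)$ changes $\operatorname{sde}(v)$ by at most one.*

1. *It raises the sde exactly when $\Phi_P\operatorname{lead}(v)\ne\emptyset$, and this is then the new leading set.*
2. *If it lowers the sde, then $\operatorname{lead}(v)=\Phi_P\operatorname{lead}(R(P)[v])$. In particular, $P$ is a product of two members of $\operatorname{lead}(v)$ and anticommutes with all of them.*
3. *The map $\Phi_{P'}$ is injective on $\operatorname{im}\Phi_P$ exactly when $P$ and $P'$ anticommute.*

*Proof.* The rotation fixes each $Q$ that commutes with $P$ and sends every other $Q$ to $(Q-iPQ)/\sqrt2$. Thus $\sqrt2\,\widehat{R(\pm P)}$ is integral and reduces to $\Phi_P$ modulo $\sqrt2$. This proves everything but part 3.

If $P$ and $P'$ anticommute, then $\operatorname{im}\Phi_P$ has the basis $\{Q,PQ\}$, where $Q$ ranges over the Paulis anticommuting with both. The map $\Phi_{P'}$ sends these to the disjoint sets $\{Q,P'Q\}$. If $P$ and $P'$ commute and $P'\neq\pm P$, some $Q$ anticommutes with $P$ and commutes with $P'$, and $\Phi_{P'}$ kills $\{Q,PQ\}$. Finally, $\Phi_P^2=0$. ∎

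A **chain** is a product $R(P_t)\cdots R(P_1)$ in which consecutive Paulis anticommute. Chains make denominators grow as fast as possible.

**Lemma 2 (Properties of Chains).** *Let $h$ be a chain of length $t$.*

1. *On any $v\neq0$, its rotations first lower the sde, then leave it unchanged, and then raise it. Any of these phases may be empty.*
2. *We have $\mathcal T(h)=t$. Half of the exponents of $h$ are $t\pm O(1)$, and half are $-t\pm O(1)$.*
3. *The $2^t$ chains obtained by changing signs of the $P_i$ are distinct, even up to phase.*

*Proof.* By Lemma 1, a raising rotation is followed by a raising rotation. Applied to $h^{-1}$, this says that a lowering rotation is preceded by a lowering rotation. Part 1 follows.

Lemma 1 also shows that $\sqrt2^{\,t}\,\widehat h$ is integral and has rank $N^2/4$ modulo $\sqrt2$. So $\widehat h$ has $N^2/4$ exponents equal to $t$ and none larger, which gives $\mathcal T(h)=t$. It follows that $N^2/4$ pairs satisfy $e_i+e_j\ge2t-O(1)$, while each $e_i\le t+O(1)$. Hence $N/2$ exponents are $t\pm O(1)$, and symmetry gives the rest.

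For part 3, let $h'$ first differ from $h$ at position $j$. If $j=t$, then $h'h^{-1}=R(P_t)^{-2}$. Otherwise, the middle of $h'h^{-1}$ is
$$R(\pm P_{j+1})\,R(P_j)^{-2}\,R(-P_{j+1}).$$
The Clifford $R(P_j)^{-2}$ maps $P_{j+1}$ to $\pm iP_jP_{j+1}$, which anticommutes with $P_{j+1}$. Moving it aside leaves a nonempty chain. In neither case is $h'h^{-1}$ a scalar. ∎

**Lemma 3 (Chains Expand Tame Vectors).** *If $h$ is a chain of length $t$ and $x\neq0$ is a tame vector in the computational basis, then $\operatorname{ht}(x)+\operatorname{ht}(hx)\ge t-O(1)$.*

*Proof.* Write $h=S_1\Sigma S_2$ and $y=hx$, and put $x'=S_2x$ and $y'=S_1^\dagger y$. Split the coordinates into the $N/2$ with large exponents and the $N/2$ with small exponents. Then
$$x^\dagger x=y^\dagger hx=y_+'^\dagger\Sigma_+x'_++y_-'^\dagger\Sigma_-x'_-.$$
We have $\operatorname{ht}(\Sigma_+x'_+)\le\operatorname{ht}(y)$. From $x=h^\dagger y$ we get $\operatorname{ht}(y'_+)\le\operatorname{ht}(x)-t+O(1)$. Also $\operatorname{ht}(\Sigma_-)\le-t+O(1)$. Both terms therefore have height at most $\operatorname{ht}(x)+\operatorname{ht}(y)-t+O(1)$. The number $x^\dagger x$ is tame and nonzero, so its height is at least $0$. ∎

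**Lemma 4 (Few Chains Keep an Operator Small).** *Let $b\ne0$ be a tame, traceless single-qubit operator with coefficients in $\mathbb Z[1/\sqrt2]$ and $\operatorname{sde}(b)\le d$. Fix a sequence of $t$ axes alternating between $X$ and $Z$. At most $2^{2d+3}$ choices of signs give a chain $\gamma$ with $\operatorname{sde}(\gamma[b])\le d$.*

*Proof.* By tameness, the sde never drops below $0$. By Lemma 2, rotations $d+1,\dots,t-d$ of such a chain leave it unchanged. Between two of these rotations, the leading set is killed by both $\Phi_X$ and $\Phi_Z$, so it is $\{X,Y,Z\}$. After scaling, all three coefficients are then 2-adic units.

Suppose that two valid choices first differ at a position $j$ with $d+2\le j\le t-d-2$. Say that rotation $j$ is about $X$; the other case is symmetric. After it, the two operators are $(x,y,z)$ and $(x,\pm z,\mp y)$. Undoing rotation $j$ gives units $(y\pm z)/\sqrt2$, so $y\not\equiv z\pmod2$. Applying rotation $j+1$ to each operator gives $x\not\equiv y$ and $x\not\equiv z \pmod 2$ in the same way. This is impossible, because the only units modulo $2$ are $1$ and $1+\sqrt2$. Thus all but $2d+3$ signs are determined by the earlier ones. ∎

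## 4 Reduction

From now on, $q\ge6$. One qubit is the **clock**, with Paulis $X,Y,Z$. One is the **mask**, whose $Z$ operator we call $Z_0$. The other $q-2$ qubits form the **memory**. We call the eigenspace $Z_0=1$ the **frozen half** and the eigenspace $Z_0=-1$ the **active half**.

The reduction has two stages. Section 7 turns a graph into a list of constraints on the memory, called a schedule. This section turns a schedule into a circuit.

### 4.1 Schedules

A **quarter projector** is an orthogonal projector onto a quarter of the dimensions of the memory. It is a **stabilizer projector** if it equals $(I+A_1)(I+A_2)/4$ for commuting Paulis $A_1,A_2$.

A **schedule** consists of a nonempty list of items and a final Clifford+T unitary $V$ on the memory. Each item constrains a transition from one memory unitary $B$ to another, $B'$. There are two kinds.

- A **check** is a quarter projector $\Pi$. The transition **obeys** it if $B'\simeq B$ and $B[\Pi]$ is a stabilizer projector.
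- A **step** is a pair $(\Pi,\Pi')$ of quarter projectors such that $\operatorname{tr}(\Pi\Pi')$ is irrational. The transition obeys it if $B'\simeq R(P)B$ for some $P$, and both $B[\Pi]$ and $B'[\Pi']$ are stabilizer projectors.

A **walk** is a sequence of memory unitaries from $I$ to $V$, with one transition per item.

Each projector in a schedule is given as a stabilizer projector conjugated by a Clifford+T circuit. Let $\Pi_1,\dots,\Pi_m$ be the projectors in order, and let $k$ be the number of steps. The **size** $s$ of the schedule is an upper bound on $m$ and on the length of each circuit in it, including the one for $V$.

### 4.2 Padding

The **test** of a projector $\Pi$ is the clock-and-memory gate
$$G(\Pi)=I\otimes(I-\Pi)+iZ\otimes\Pi .$$
For a stabilizer projector we have $A_1+A_2+A_1A_2=4\Pi-I$, and so
$$G(\Pi)\,R(Z)=R(-ZA_1)\,R(-ZA_2)\,R(-ZA_1A_2).\tag{1}$$
Thus a test that follows $R(Z)$ costs two extra T gates when its projector is a stabilizer projector. Algorithm 1 separates the tests by long random chains.

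> **Algorithm 1: pad.** The input is a schedule of size $s$. The constants $c,c'$ are sufficiently large integers, with $c'$ chosen first.
>
> 1. Set $D=cs^2$ and $L=6c'D^3$.
> 2. For $j=0,\dots,m$, draw fresh uniform bits $\beta_1,\dots,\beta_{L-1}$ and set $\beta_L=0$. With $Q_i=X$ for odd $i$ and $Q_i=Z$ for even $i$, form the **pad**
> $$K_j=R(Q_LZ_0^{\beta_L})\cdots R(Q_1Z_0^{\beta_1}).$$
> 3. Return a circuit for
> $$U=V\,K_m\,G(\Pi_m)\,K_{m-1}\cdots K_1\,G(\Pi_1)\,K_0 .$$

We call the rotations in the pads **ticks**. On the frozen half, a pad is a fixed chain on the clock. On the active half, it is that chain with random signs. There are $\Lambda=(m+1)L$ ticks. By (1), each test has a circuit of length $O(s)$, so the output has $O(s^7)$ gates. Define
$$t_0=\Lambda+2m+k .$$

**Lemma 5 (Cost of a Walk).** *If some walk obeys every item, then $\mathcal T(U)\le t_0$.*

*Proof.* We build a circuit whose product so far is $B$ times the current prefix of $U$, where $B$ is the current unitary of the walk. Ticks commute with $B$ and cost one rotation each. A test $G(\Pi)$ is implemented as $G(B[\Pi])$ together with the preceding tick, at an extra cost of two by (1). We make the transition of a check after its test, at no cost. We make the transition of a step after its first test, at a cost of one. The walk ends at $V$, so the product is $U$. ∎

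## 5 Alignment Analysis

We now show that every short circuit for $U$ resembles the one in Lemma 5 at some moment in each interior pad. We first prove that it stays close to $U$ throughout. We then use the random bits to turn closeness into exact structure.

### 5.1 Short Circuits Stay Close

Suppose that $U\simeq R(P_T)\cdots R(P_1)$ with $T\le\Lambda+4s$. Let $F_t$ be the product of the first $t$ of these rotations. Let $U_t$ be the prefix of $U$ that ends with tick $t$, and put $W_t=F_tU_t^{-1}$.

**Lemma 6 (Closeness).** *For every choice of the random bits, we have $T\ge\Lambda-D$, at most $D$ consecutive pairs $P_t,P_{t+1}$ commute, and $\operatorname{sde}(\widehat W_t)\le D$ for all $t\le\min(T,\Lambda)$.*

*Proof.* We first show that $N/2$ exponents of $U$ are $\Lambda\pm O(s^2)$. Restrict to either half. By Lemma 2, the pad $K_j$ acts on the clock as
$$\lambda_jx_jy_j^{\mathsf T}+(\text{a matrix of height at most }-L+O(1)),$$
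where $\operatorname{ht}(\lambda_j)=L\pm O(1)$ and the vectors $x_j,y_j$ have height $0$. Both $K_jK_{j-1}$ and $K_jZK_{j-1}$ are chains of length $2L$, up to a Pauli. So the numbers $\mu_j=y_j^{\mathsf T}x_{j-1}$ and $\mu_j'=iy_j^{\mathsf T}Zx_{j-1}$ have height $\pm O(1)$. Hence $\Theta_j=\mu_j(I-\Pi_j)+\mu_j'\Pi_j$ and its inverse have height $O(s)$. Expanding the product gives
$$U=\lambda_0\cdots\lambda_m\;x_my_0^{\mathsf T}\otimes V\Theta_m\cdots\Theta_1+(\text{height at most }\Lambda-2L+O(s^2)).$$

Choose a clock row and a clock column where $x_m$ and $y_0$ have entries of height $0$. Since $L$ is a large multiple of $s^2$, the corresponding $N/4\times N/4$ minor has height $(N/4)\Lambda\pm O(s^2)$. Also $\operatorname{ht}(U)\le\Lambda+O(s^2)$. So each half contributes $N/4$ exponents $\Lambda\pm O(s^2)$, and by symmetry the others are $-\Lambda\pm O(s^2)$. In particular, $T\ge\Lambda-O(s^2)$.

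Next, consider the largest sde of a minor of order $N^2/4$ of a channel matrix. This quantity is subadditive by the Cauchy–Binet formula. It equals $N^2/4$ for a rotation. By part 3 of Lemma 1, it is at most $N^2/2-1$ for two commuting rotations. For $\widehat U$ it is at least $(N^2/4)\Lambda-O(s^2)$. So only $O(s^2)$ disjoint consecutive pairs can commute, and hence only $O(s^2)$ consecutive pairs in all.

Finally, write $U=S_1\Sigma S_2$. Let $I_+$ and $I_-$ project onto the coordinates with large and small exponents. Then
$$W_t=(F_tS_2^{-1}I_-)\,S_2U_t^{-1}+F_tS_2^{-1}\,(I_+S_2U_t^{-1}).$$
The unitaries $F_t,U_t$ have height at most $t+O(s^2)$, and $UF_t^{-1},UU_t^{-1}$ have height at most $\Lambda-t+O(s^2)$. The two factors in parentheses equal
$$(UF_t^{-1})^{-1}S_1\Sigma I_-\qquad\text{and}\qquad I_+\Sigma^{-1}S_1^{-1}(UU_t^{-1}).$$
Each has height at most $-t+O(s^2)$, so $\operatorname{ht}(W_t)=O(s^2)$. All three claims follow for large $c$. ∎

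### 5.2 Random Ticks Force Alignment

A unitary $W$ is **aligned** if, for some Clifford $C$, the product $CW$ commutes with $Z_0$ and acts on the active half as $w\otimes B$. Here $w$ acts on the clock and $B$ acts on the memory.

Let $\ell=c_1D$ and $r=c_2D\ell$, for sufficiently large integers $c_1$ and $c_2$ depending only on $q$. Fix a Clifford+T unitary $W$ with $\operatorname{sde}(\widehat W)\le D$, and fix $r'=r+2D+1$ consecutive tick positions with random bits. A **run** consists of a chain of length $r'$ and values for these bits, such that
$$W_j=h_jWg_j^{-1}\quad\text{satisfies}\quad\operatorname{sde}(\widehat W_j)\le D\quad\text{for all }j\le r'.$$
Here $h_j$ is the product of the first $j$ rotations of the chain, and $g_j$ is the product of the first $j$ ticks.

The prefixes of length at most $r$ of the chains of all runs form a tree, whose edges are labeled by Paulis. Suppose we replace one $P$ by $-P$ and conjugate the later Paulis by $R(P)^{-2}$. This gives another run with the same bits, whose $W_j$ differ only by Cliffords on the left. The subtrees below $P$ and $-P$ are therefore isomorphic. We keep just one of each such pair, and we are free to choose which.

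To study the tree, we find a large space of operators that every run must shrink. Let $f_j$ be the action of $g_j$ on the clock in the frozen half; it does not depend on the bits. Choose a clock Pauli $\sigma$ that anticommutes with the last tick, and put $\xi=f_{r'}^{-1}[\sigma]$. By Lemma 2, $\operatorname{sde}(f_j[\xi])=r'-j$. Define
$$J=\Big\{\,W\big[\tfrac{I+Z_0}2\otimes\xi\otimes y\big]\,\Big\},$$
where $y$ ranges over the memory operators with Pauli coefficients in $\mathbb Q(\sqrt2)$. This space has dimension $N^2/16$. For a node $u$ with product $h$, let $J_u=h[J]$.

**Lemma 7 (Branching).** *Every node $u$ has at most two children. If it has two, labeled $P$ and $P'$, then these commute and are determined up to sign by $J_u$. If one of them in turn has two children, labeled $Q$ and $Q'$, then $QQ'=\pm PP'$.*

*Proof.* Along a run, a nonzero $v\in J$ satisfies
$$\operatorname{sde}(h_j[v])=2+\operatorname{sde}(y)+r'-j\pm D .$$
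This is smaller at $j=r'$ than at $j=r$. By part 1 of Lemma 2, each of the first $r$ rotations lowers the sde of $v$.

Let $\bar J_u$ be the reduction modulo $\sqrt2$ of the elements of $J_u$ with $\operatorname{sde}\le0$. It has dimension $N^2/16$ over $\mathbb F_2$, and its nonzero elements are the leading sets of elements of $J_u$. By Lemma 1, every child $P$ satisfies $\bar J_u\subseteq\operatorname{im}\Phi_P$.

Let $P$ and $P'$ be different children. A set in $\operatorname{im}\Phi_P\cap\operatorname{im}\Phi_{P'}$ is closed under multiplication by both Paulis, and its members anticommute with both. If $P$ and $P'$ anticommute, only the empty set qualifies. So they commute. The intersection is then spanned by the $N^2/16$ cosets of $\langle P,P'\rangle$ whose members anticommute with both, and it must equal $\bar J_u$. One such coset lies in $\operatorname{im}\Phi_{P''}$ only for $P''=\pm P$ or $\pm P'$. This proves the first two claims.

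Now let $u'$ be the child labeled $P$, with children $Q,Q'$, and put $A=QQ'$. Every set in $\bar J_{u'}$ is closed under multiplication by $A$, and its members commute with $A$. Both $Q$ and $Q'$ anticommute with $P$, so $A$ commutes with $P$. The sets in $\bar J_u=\Phi_P\bar J_{u'}$ therefore have the same two properties. Applying this to one coset of $\langle P,P'\rangle$ gives $A=\pm PP'$. ∎

The chain thus has at most one bit of freedom per rotation, and each tick supplies one random bit. To keep up, the chain must somewhere use almost all of its freedom. Call a node **dense** if it has more than $0.9\cdot2^\ell$ descendants $\ell$ levels below it.

**Lemma 8 (Dense Nodes Are Aligned).** *If a run passes through a dense node $u$ at depth $j$, then its unitary $W_j$ is aligned.*

*Proof.* Call a downward path of length $\ell$ from $u$ **full** if every node on it, except possibly the last, has two children. A uniform random descent follows a given full path with probability $2^{-\ell}$. It follows any other given path of length $\ell$ with probability at least $2\cdot 2^{-\ell}$. Since $u$ is dense, more than $0.8\cdot2^\ell$ paths are full. By Lemma 7, there is one Pauli $A$ such that the two choices at every branching along these paths commute and have product $\pm A$. All rotations on full paths therefore commute with $A$.

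Each full path comes from a run, whose bits may differ from ours even before depth $j$. If the path has product $h$, we can write
$$hW_j=W_h\,g\,g_0,\qquad\operatorname{sde}(\widehat W_h)\le D .\tag{2}$$
Here $g$ is a product of $\ell$ ticks, and $g_0=W_j'^{-1}W_j$, where $W_j'$ belongs to the other run. The operator $g_0$ is a quotient of two products of ticks. It is the identity on the frozen half and has channel sde at most $2D$.

*Step 1: identifying the frozen half.* Choose full paths $h,h'$ that start with the two different children $P,P'$. Let $Q,Q'$ be their second Paulis. On each eigenspace of $A$, both paths restrict to chains on $q-1$ qubits.

Consider the middle factor $R(P')R(P)^{-1}$ of $h'h^{-1}$. On one eigenspace it is the identity. On the other it is $R(P)^{-2}$, which maps $Q$ to $\pm iPQ$. Exactly one of $Q$ and $iPQ$ anticommutes with $Q'$. So on one eigenspace $\mathcal H$, the operator $h'h^{-1}$ is a Clifford times a chain of length $2\ell-2$.

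For a basis vector $e$ of the frozen half, (2) gives $h'h^{-1}W_he=W_{h'}e$. Let $x$ be the projection of $W_he$ onto $\mathcal H$. Then $x$ is tame, and both $x$ and $h'h^{-1}x$ have height at most $D+O(1)$. For large $c_1$, Lemma 3 forces $x=0$. Thus $W_h$ maps the frozen half onto an eigenspace of $A$, and by (2) so does $W_j$. After a Clifford change of basis on the output side, we may assume that $A=Z_0$ and that $W_j$ commutes with $Z_0$.

*Step 2: describing the full paths.* At each branching along a full path, keep the signs for which the two labels are $P$ and $PZ_0$. Fix the remaining common sign by a rule that depends only on the unsigned pair. The two rotations then agree on the frozen half, where $J_u$ is supported. By induction and Lemma 7, all nodes at the same depth on full paths have the same space $J$ and the same pair of children.

On the active half, the full paths are therefore sign variants
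$$h_a=R\big((-1)^{a_\ell}P_\ell\big)\cdots R\big((-1)^{a_1}P_1\big)$$
of a single chain on $q-1$ qubits. The index $a$ ranges over a set $\mathcal S\subseteq\mathbb F_2^\ell$ of density greater than $0.8$. Let $W_*$ be the restriction of $W_j$ to the active half. Equation (2) becomes
$$h_aW_*=W_a\,(\gamma_a\otimes I).$$
Here $\operatorname{sde}(\widehat W_a)\le D$. The clock operator $\gamma_a$ is an alternating chain of length $\ell$, applied after one of $2^{O(D)}$ operators of channel sde at most $2D$.

*Step 3: separating the clock.* Let $\sigma$ be any Pauli on the $q-1$ qubits. Then $\sigma h_a\sigma=h_{a+a'}$, where $a'$ marks the $P_i$ that anticommute with $\sigma$. For more than $0.6\cdot2^\ell$ values of $a$, both $a$ and $a+a'$ lie in $\mathcal S$. For a memory Pauli $y$, put $z=(W_*^{-1}\sigma W_*)[I\otimes y]$. For each of these $a$, the operator
$$(\gamma_a\otimes I)[z]=(W_a^{-1}\sigma W_{a+a'})[I\otimes y]$$
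has sde $O(D)$.

Expand $z=I\otimes z_0+\sum_{y'}b_{y'}\otimes y'$ over the memory Paulis $y'$, with each $b_{y'}$ traceless. Suppose that some $b_{y'}\ne0$. It is tame and has sde $O(D)$, so Lemma 4 leaves only $2^{O(D)}$ possible values of $\gamma_a$. There are also only $2^{O(D)}$ values of $W_a$, up to phase. Together these determine $h_a$, and hence $a$ by Lemma 2. This gives $0.6\cdot2^\ell\le2^{O(D)}$, which is false for large $c_1$.

So $z$ acts on the memory alone. This shows that the algebra $\mathcal M=W_*[I\otimes(\text{memory operators})]$ is invariant under conjugation by every Pauli. Different Paulis span different characters of this action, so $\mathcal M$ is spanned by Paulis. Its center is trivial, so these Paulis form a nondegenerate symplectic space of dimension $2(q-2)$. Some Clifford $C$ maps that space to the memory Paulis. Then $CW_*$ normalizes the memory algebra, and so it is a tensor product $w\otimes B$. ∎

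**Lemma 9 (Alignment).** *Fix $r'$ consecutive tick positions with random bits. With probability at least $1-2^{-D}$, every run with these bits, from every starting unitary $W$, contains an aligned $W_j$.*

*Proof.* Fix $W$. By Lemma 8, a run with no aligned $W_j$ meets no dense node. Cut the tree into $c_2D$ layers of depth $\ell$. At most $0.9^{c_2D}2^r$ nodes at depth $r$ can be reached without meeting a dense node. For each of them, the $2^{O(D)}$ possible values of $W_r$ determine $g_r$, and by Lemma 2 they determine the first $r$ bits. So such a run exists with probability at most $0.9^{c_2D}2^{O(D)}$. A union bound over the $2^{O(D)}$ choices of $W$ completes the proof for large $c_2$. ∎

## 6 T-Count of the Padded Circuit

We next determine the cost of a segment between two aligned moments. It is governed by the reflection $I-2B[\Pi]$, so we first classify the reflections with small denominators.

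**Lemma 10 (Reflections of Small Exponent).** *Let $\Pi$ be a quarter projector with coefficients in $\mathbb Z[1/\sqrt2]$, and let $O=I-2\Pi$. Then $\operatorname{sde}(O)\ge2$, with equality exactly when $\Pi$ is a stabilizer projector. If $\operatorname{sde}(O)=3$, then*
$$O=\frac{I+A}2+\frac{I-A}2\cdot\frac{P_1+P_2}{\sqrt2},$$
*where $A\ne\pm I$ is a Pauli, and $P_1,P_2$ are anticommuting Paulis that commute with $A$.*

*Proof.* The identity coefficient of $O$ is $1/2$, which gives the lower bound. Suppose that $\operatorname{sde}(O)\le3$. Write $O=O_0+O_1/\sqrt2$, where $O_0=\frac12\sum b_QQ$ and $O_1=\frac12\sum a_QQ$ with integers $a_Q,b_Q$ and $b_I=1$. Separating the rational and irrational parts of $O^2=I$ gives
$$O_0O_1+O_1O_0=0,\qquad O_0^2+\tfrac12O_1^2=I,\qquad\sum_Q(a_Q^2+2b_Q^2)=8 .$$

If $O_1=0$, then $\Pi=(I+A_1+A_2+A_3)/4$ for three different nonidentity Paulis. The equation $\Pi^2=\Pi$ forces them to commute, with $A_1A_2=A_3$. Conversely, a stabilizer projector has $\operatorname{sde}(O)=2$.

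If $O_1\ne0$, then $O_0$ has the form $I/2$, $(I+A)/2$ or $(I+A+A')/2$. The first cannot anticommute with $O_1$. The last has an eigenvalue of at least $(1+\sqrt2)/2$, which contradicts $O_0^2\le I$. So $O_0=(I+A)/2$. Then $O_1$ is supported on the eigenspace $A=-1$, and $\sum a_Q^2=4$. Hence $O_1=\frac{I-A}2(P_1+P_2)$ for Paulis commuting with $A$. They anticommute because $O_1^2=I-A$. ∎

For the next lemma, let $a$ and $a'$ be clock operators of the following form. The operator $a$ is a Clifford followed by a nonempty chain whose last axis is $Z$. The operator $a'$ is a nonempty chain whose first axis is $X$, followed by a Clifford. Let $B,B'$ be memory unitaries with channel entries in $\mathbb Z[1/\sqrt2]$, and let $\Pi$ be a projector of the schedule. Put
$$d=\operatorname{sde}(I-2B[\Pi]),\qquad d'=\operatorname{sde}(I-2B'[\Pi]).$$

**Lemma 11 (Cost of a Test).** *Let $E=CF$, where $C$ is a Clifford and $F$ is a product of $\mathcal T(a)+\mathcal T(a')+\kappa$ rotations. Suppose that $E$ commutes with $Z_0$ and acts on the active half as*
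$$(a'\otimes B')\,G(\Pi)\,(a\otimes B^{-1}).$$
*Then the following hold.*

1. *$\kappa\ge\max(d,d')\ge2$.*
2. *If $\kappa=2$, then $B'\simeq B$.*
3. *If $\kappa=\max(d,d')=3$, then $\min(d,d')=2$ and $B'\simeq R(P)B$ for some $P$.*

*Proof.* We prove the claims for $d$, allowing the two axes next to the test to be $X$ and $Z$ in either order. The claims for $d'$ follow by the same argument for $E^{-1}$.

*Part 1.* Choose a clock Pauli $\sigma$ such that $b=a'^{-1}[\sigma]$ has sde $\mathcal T(a')$. The leading set of $b$ consists of the two clock Paulis other than the first axis of $a'$. Let $O=I-2B[\Pi]$, and define
$$v=E^{-1}\Big[\tfrac{I-Z_0}2\otimes\sigma\otimes I\Big]=\tfrac{I-Z_0}2\otimes a^{-1}\big[\,b_ZZ\otimes I+(b_XX+b_YY)\otimes O\,\big].$$
The operator inside the last bracket has sde $\mathcal T(a')+d$. Its leading set is $\{Y\}\times\operatorname{lead}(O)$ if the last axis of $a$ is $Z$, and $\{X,Y\}\times\operatorname{lead}(O)$ if that axis is $X$. In both cases, the first rotation of $a^{-1}$ raises the sde, and so all of them do. Thus
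$$\operatorname{sde}(v)=2+\mathcal T(a)+\mathcal T(a')+d .$$
On the other hand, $F[v]$ is half the sum of two Paulis and has sde $2$. This proves $\kappa\ge d$. If $\kappa=d$, then every rotation of $F$ lowers the sde, starting from $v$.

*Part 2.* Here $B[\Pi]=(I+A_1)(I+A_2)/4$. Call a Pauli **plain** if it is $X$, $Y$ or $Z$ on the clock times an element of $\langle Z_0,A_1,A_2\rangle$. The operator $v$ lies in the span of the plain Paulis. By Lemma 1, a rotation that lowers the sde of such an operator is plain. Plain rotations also preserve this span. So all rotations of $F$ are plain.

In particular, $F$ and $C$ commute with $Z_0$, and we restrict to the active half. Scale $a$ and $a'$ to have determinant $1$. Up to phase,
$$H:=F\,\big(a'\,G(B[\Pi])\,a\big)^{-1}=C^{-1}(I\otimes B'B^{-1}).$$
By the first expression, $H$ acts on each of the four joint eigenspaces of $A_1,A_2$ as a clock operator of determinant $1$. By the second, $H$ maps clock Paulis to Paulis. After multiplying by a clock Clifford of determinant $1$, we may therefore assume that $H[X]=XA$ and $H[Z]=ZA'$, with $A,A'\in\{I,A_1,A_2,A_1A_2\}$.

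The Cliffords $e^{i\pi Z(I-A)/4}$ and $e^{i\pi X(I-A')/4}$ undo this action, and their clock blocks also have determinant $1$. What remains is $\pm I$ on each of the four eigenspaces. A diagonal two-qubit gate with entries $\pm1$ is a Clifford. Hence $H$ is a Clifford, and $B'\simeq B$.

*Part 3.* Let $\kappa=d=3$, and write $O$ as in Lemma 10. Then $v$ has the form
$$\tfrac{I-Z_0}2\otimes\Big(u_+\otimes\tfrac{I+A}2+u_-\otimes\tfrac{I-A}2+u\otimes\tfrac{I-A}2(P_1+P_2)\Big),\tag{3}$$
where $u_+,u_-,u$ are traceless clock operators and $u\ne0$.

Each Pauli in (3) factors into a nonidentity clock part, an element of $\langle Z_0,A\rangle$, and a last factor in $\{I,P_1,P_2\}$. The leading set is symmetric under exchanging $P_1$ and $P_2$. A lowering Pauli $P$ is a product of two leading Paulis, and multiplication by $P$ preserves the leading set. There are three cases for the last factor of $P$.

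- It is $P_1$ or $P_2$. Closure and symmetry then give a leading Pauli with last factor $P_1P_2$, which is impossible.
- It is $I$. Then $P$ has a nonidentity clock part, and $R(P)$ preserves the form (3).
- It is $P_1P_2$. Then no leading Pauli has last factor $I$. Since they all anticommute with $P$, their clock parts commute with that of $P$. If the clock part of $P$ were not the identity, multiplying by $P$ would give a leading Pauli with identity clock part. So $P$ acts trivially on the clock.

The third case must occur, because $F[v]$ has only two Pauli terms and so is not of the form (3). Consider its first occurrence. On the active half, this is a memory rotation $R$ that commutes with all earlier rotations. For some $i\in\{1,2\}$, it satisfies
$$R[O]=\tfrac{I+A}2+\tfrac{I-A}2P_i .$$
Thus $(RB)[\Pi]$ is a stabilizer projector. The earlier rotations are plain for the group $\langle Z_0,A,P_i\rangle$, and by the argument of part 2 so are the later ones. On the active half, $F=F'R$ with $F'$ a product of plain rotations. The rest of that argument, applied to $F'$ and $RB$, gives $B'\simeq RB$. In particular, $d'=2$. ∎

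We can now prove the converse of Lemma 5.

**Theorem 12 (T-Count of the Padded Circuit).** *Fix $q\ge6$, and let $U$ be the output of Algorithm 1 on a schedule of size $s$. If some walk obeys every item, then $\mathcal T(U)\le t_0$. If every walk disobeys at least $e$ items, then $\mathcal T(U)\ge t_0+e$ with probability at least $1-2^{-s}$.*

*Proof.* The first claim is Lemma 5. For the second, assume that the conclusion of Lemma 9 holds for every window of $r'$ random ticks within a pad. This fails with probability at most $\Lambda2^{-D}\le2^{-s}$.

Suppose that $U$ has a circuit with $T<t_0+e$ rotations. Since $e\le m$, Lemma 6 applies. For large $c'$ we have $L/3\ge(D+1)r'$. So within the middle third of each pad $K_1,\dots,K_{m-1}$, some $r'$ consecutive rotations of the circuit form a chain. They give a run, so there is a time $\tau_j$ in the middle third of $K_j$ at which $W_{\tau_j}$ is aligned.

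Let $w_j\otimes B_j$ be the corresponding operator on the active half. The channel matrices of $w_j$ and $B_j$ are submatrices of its channel matrix, so their entries lie in $\mathbb Z[1/\sqrt2]$. By Fact A, $\mathcal T(w_j)\le D$. At the two ends, put $\tau_0=0$ and $\tau_m=T$, with $w_0=w_m=I$, $B_0=I$ and $B_m=V$.

Up to Cliffords, the rotations between $\tau_{j-1}$ and $\tau_j$ implement an operator as in Lemma 11, with $B=B_{j-1}$ and $B'=B_j$. Its clock operators are
$$a_j=(\text{rest of }K_{j-1})\,w_{j-1}^{-1},\qquad a_j'=w_j\,(\text{start of }K_j),$$
where the pads are restricted to the active half, and $K_0,K_m$ are taken whole. These operators have the required form. Each rotation of a $w_j$ either extends a single-qubit chain or merges with its end into a Clifford, and the pieces of the pads are longer than $D$.

For $0<j<m$, the product $a_{j+1}a_j'$ is a chain of length $L$, so $\mathcal T(a_{j+1})+\mathcal T(a_j')\ge L$. Writing $\kappa_j$ for the cost of test $j$ in Lemma 11, we obtain
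$$T\ge\Lambda+\sum_{j=1}^m\kappa_j .$$

A check costs at least $2$. If it costs exactly $2$, it is obeyed, by Lemmas 10 and 11.

Now consider a step $(\Pi_j,\Pi_{j+1})$. The product of two stabilizer projectors has rational trace, so $B_j[\Pi_j]$ and $B_j[\Pi_{j+1}]$ are not both stabilizer projectors. One of the two tests therefore has a reflection of sde at least $3$ at time $\tau_j$, and the step costs at least $5$. If it costs exactly $5$, part 3 of Lemma 11 applies to that test and part 2 applies to the other. The transition from $B_{j-1}$ to $B_{j+1}$ then obeys the step.

The $B_j$ at the boundaries between items thus form a walk that disobeys at most $T-t_0<e$ items. This is a contradiction. ∎

## 7 Hardness of Global Optimization

It remains to build hard schedules. We reduce from graph 4-colorability, which is NP-complete (add a universal vertex to an instance of 3-colorability [5]). We first express colorability as a choice of factors in a product of two-qubit operators.

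**Lemma 13 (Subset Products).** *From a graph, one can compute in polynomial time two-qubit operators $g_0,\dots,g_p$ with the following properties. Each $g_j$ has the form $h[\sigma]$, where $h$ is an explicit product of rotations and $\sigma\ne\pm I$ is a Pauli. The graph is 4-colorable if and only if, for some $\varepsilon\in\{0,1\}^p$,*
$$Y(\varepsilon):=(ig_p)^{\varepsilon_p}\cdots(ig_1)^{\varepsilon_1}=\pm ig_0 .$$

*Proof.* We first embed a free product of Klein four-groups in the single-qubit unitaries, modulo phase. Take alternating chains $h_a$ of length $\ell+3$, where the signs of the last $\ell$ rotations spell the index $a\in\{0,1\}^\ell$. We claim that the groups $h_a[\{I,X,Y,Z\}]$ generate their free product.

Consider a nonempty product of terms $h_a\sigma h_a^{-1}$, with $\sigma\ne I$ and different indices in neighboring terms. At a junction $h_a^{-1}h_{a'}$, rotations cancel up to the first differing sign, as in Lemma 2. This removes at most $\ell$ rotations from each side. At a junction $h_a\sigma h_a^{-1}$, moving $\sigma$ through $h_a$ changes one of the first two signs, so at most two rotations are removed from each side. Each copy of $h_a^{\pm1}$ keeps a rotation, and the survivors form a chain once the Cliffords are moved aside. The product is therefore not a scalar, which proves the claim.

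Each $g_j$ will be a tensor product of two **labels**, one per qubit. A label is an element of one of these Klein groups, and is trivial unless specified. We arrange the bits $\varepsilon_j$ in consecutive rows. Each row has one bit for each wire of a Boolean circuit, and successive rows list the wires in opposite orders.

Rows $i$ and $i+1$ are joined by a **link**. The link sets their labels on the first qubit if $i$ is odd, and on the second qubit if $i$ is even. Each link applies one gate to two adjacent wires, using fresh Klein groups as follows.

- Every other wire gets its own group, and its two bits get the same nontrivial label. This forces the two bits to be equal.
- A **linear gate** gets one group, viewed as $\mathbb F_2^2$. The two input bits are labeled by one basis and the two output bits by another. This enforces any chosen invertible linear map.
- An **exclusion gate** gets nontrivial labels $\alpha,\beta$ from two groups, in the order $\alpha,\beta,\alpha,\beta$. We have $\alpha^{x_1}\beta^{x_2}\alpha^{x_3}\beta^{x_4}=1$ exactly when $x_1=x_3$, $x_2=x_4$ and $x_1x_2=0$. The gate thus swaps its wires and forbids both from being $1$.

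One wire is a constant. In the first row, its bit gets a nontrivial label $\alpha_0$ from a fresh group on the second qubit, and we put $g_0=I\otimes\alpha_0$.

Suppose that $Y(\varepsilon)$ equals $g_0$ up to phase. Projecting the free product onto the groups of one wire or gate shows that each relation above holds and that the constant is $1$. Conversely, if these conditions hold, each link cancels from its middle outward, and $Y(\varepsilon)$ equals $g_0$ up to phase.

Give each vertex $v$ two wires $x_v,y_v$ for its color. For each edge $uv$, use linear gates to put $x_u+x_v+1$ and $y_u+y_v+1$ on adjacent wires. Apply an exclusion gate, and then restore the wires by linear gates. The relations are solvable exactly when the graph is 4-colorable.

Finally, $Y(\varepsilon)$ and $ig_0$ have determinant $1$, so any phase between them is a power of $i$. Append three operators $\alpha\otimes\alpha$, $\alpha\otimes I$ and $I\otimes\alpha$, with $\alpha$ from another fresh group. Selecting all three multiplies $Y(\varepsilon)$ by $-i$, so the phase can be made $\pm1$. They do not affect the projections used above. ∎

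We now turn this product into a schedule. Two memory qubits are **controls**, with operators $Z_1$ and $Z_2$. Two are **data** qubits, on which the $g_j$ act. Any others are idle. The values of the controls split the memory into blocks $00,01,10,11$.

The **program** is a list of rotations. For $j=1,\dots,p$, with $g_j=h[\sigma]$, it contains in order of application:

1. the rotations of $h^{-1}$, followed by $R(-\sigma)$ twice;
2. the **choice pair** $R(\sigma),\,R(-Z_2\sigma)$;
3. the rotations of $h$.

The **alternative** to a choice pair is $R(Z_1\sigma),\,R(-Z_1Z_2\sigma)$. A pair and its alternative have the same product outside block $11$. On that block, their products are $R(\sigma)^2$ and $R(\sigma)^{-2}$.

Let $H(\varepsilon)$ be the product of the program when the alternatives selected by $\varepsilon$ are used. Since $R(\sigma)^{-4}=i\sigma$, it equals $Y(\varepsilon)$ on block $11$. Elsewhere it equals $H(0)$. Let $V$ equal $ig_0$ on block $11$ and $H(0)$ elsewhere. If $g_0=h[\sigma]$, then
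$$V=H(0)\;h\,e^{i\pi\sigma(I-Z_1)(I-Z_2)/8}\,h^{-1},$$
so $V$ has a short circuit.

Let $P_1,P_2,\dots$ be the Paulis of the program, and let $H_j=R(P_j)\cdots R(P_1)$. Choose a data Pauli $O_j$ that anticommutes with $P_j$, and put $\Pi_j^{i}=(I+Z_i)(I+O_j)/4$ for $i=1,2$. A **round** is the following list of items:

1. a check for every stabilizer projector $\Pi$;
2. for each $j$, the step $\big(H_{j-1}^{-1}[\Pi_j^1],\,H_j^{-1}[\Pi_j^1]\big)$, followed by the check $H_j^{-1}[\Pi_j^2]$ unless $P_j$ begins a choice pair;
3. a check $V^{-1}[\Pi]$ for every stabilizer projector $\Pi$.

There are $O(1)$ stabilizer projectors. The steps are legal, because each trace is a nonzero rational multiple of $1+1/\sqrt2$.

**Lemma 14 (Correctness of a Round).** *If the graph is 4-colorable, some sequence of transitions from $I$ to $V$ obeys every item of the round. Otherwise, no sequence of transitions obeys them all, whatever its endpoints.*

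*Proof.* We first show that $H(\varepsilon)\simeq V$ exactly when $Y(\varepsilon)=\pm ig_0$. The quotient $H(\varepsilon)V^{-1}$ is the identity outside block $11$. Suppose that it is a Clifford, and let $X_1$ flip the first control. The image of $X_1$ is a Pauli that agrees with $X_1$ where $Z_2=1$, so it is $X_1$ or $X_1Z_2$. The quotient is therefore $\pm I$ on block $11$. Conversely, both of these quotients are Cliffords.

If the graph is colorable, take $\varepsilon$ from Lemma 13 and apply the rotations of $H(\varepsilon)$, one per step. The product so far always agrees with $H_j$ where $Z_1=1$. It also agrees with $H_j$ where $Z_2=1$, except in the middle of a choice pair. So every item is obeyed, and a Clifford in the last transition takes us to $V$.

Conversely, suppose that every item is obeyed. After the opening checks, the current unitary permutes the stabilizer projectors. These form a finite set that spans all operators, so the unitary is a Clifford by Fact B. In the same way, the final unitary is $\simeq V$. Obeying an item is unaffected by Cliffords on the left. We may therefore assume that the sequence starts at $I$, is constant across checks, and applies a rotation $R(P_j')$ at step $j$. We may also choose the sign of each $P_j'$ in turn.

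We show by induction that the $P_j'$ are the Paulis of some $H(\varepsilon)$. Before step $j$, the current unitary $B$ agrees with $H_{j-1}$ where $Z_1=1$. So $B$ maps the second projector of the step to $R(P_j)^{-1}[\Pi_j^1]$. The corresponding reflection has sde $3$ and leading set $O_j\langle Z_1,P_j\rangle$. The rotation $R(P_j')$ must lower this sde. By Lemma 1 and a choice of sign,
$$P_j'\in\{P_j,\;Z_1P_j\}.$$

If $P_j$ is outside a choice pair, the same argument applies to the check on $\Pi_j^2$. It gives $P_j'=\pm P_j$ or $\pm Z_2P_j$, and hence $P_j'=P_j$.

Now let $P_j$ end a choice pair, and suppose that exactly one rotation of the pair received the factor $Z_1$. After the pair, $BH_j^{-1}$ is the identity on block $00$ and $R(\sigma)^{\pm2}$ on block $10$. It maps $\Pi_j^2$ to an operator in which $O_j$ has coefficient $1/8$. This is not a stabilizer projector, so the check fails. Each pair is therefore either kept or replaced by its alternative.

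Thus $H(\varepsilon)\simeq V$ for some $\varepsilon$, and the graph is 4-colorable by Lemma 13. ∎

We now combine these lemmas into the main result.

**Theorem 15 (Hardness on a Fixed Number of Qubits).** *Fix $q\ge6$. A randomized polynomial-time algorithm maps any graph to an integer $t$ and a $q$-qubit Clifford+T circuit with $n$ gates, whose unitary $U$ satisfies the following.*

1. *If the graph is 4-colorable, then $\mathcal T(U)\le t$.*
2. *Otherwise, $\mathcal T(U)>t+n^{1/8}$ with probability at least $0.99$.*

*In particular, deciding whether the exact, ancilla-free T-count of a $q$-qubit circuit is at most $t$ is NP-complete under randomized reductions.*

*Proof.* Concatenate $\rho$ rounds. In round $i=0,\dots,\rho-1$, replace every projector $\Pi$ by $V^{-i}[\Pi]$. Take $V^\rho$ as the final unitary. A sequence of unitaries $B$ obeys round $i$ exactly when the sequence $BV^{-i}$ obeys the original round.

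By Lemma 14, a colorable graph gives a walk that obeys every item. For any other graph, every walk disobeys at least $\rho$ items. Apply Algorithm 1 and Theorem 12 with $t=t_0$. The schedule has size $s=\rho s_0$, where $s_0$ is polynomial in the size of the graph. Hence $n=O(\rho^7s_0^7)$. Taking $\rho$ to be a large constant times $s_0^7$ gives $\rho>n^{1/8}$.

For membership in NP, we may assume that $t\le n$. Guess a product $F$ of at most $t$ rotations, and check that the channel matrix of $UF^{-1}$ is a signed permutation. The matrices have constant dimension, and their entries have $O(n)$ bits. ∎

**Corollary 16 (Limits of Optimizers and Local Criteria).** *Fix $q\ge6$, and consider exact, ancilla-free optimization of $q$-qubit Clifford+T circuits.*

1. *Unless NP ⊆ BPP, no polynomial-time optimizer always comes within $n^{1/8}$ T gates of the optimum, even if it is also given the matrix of the circuit.*
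2. *Unless the polynomial hierarchy collapses, no polynomial-time checkable property both implies T-optimality and is satisfied by some polynomial-size equivalent of every circuit.*

*Proof.* The matrix can be computed in polynomial time, so an optimizer as in part 1 would distinguish the two cases of Theorem 15.

Given a property as in part 2, a verifier runs the reduction with public coins. It asks for an equivalent circuit that has the property and more than $t$ T gates, all of which it can check. This is an Arthur–Merlin protocol for non-colorability. Hence coNP ⊆ AM, and the hierarchy collapses [4]. ∎

Part 2 covers any efficiently checkable strengthening of local optimality, such as one that accounts for gate reordering or for rewrites that temporarily increase the cost.

## 8 Related Work

### 8.1 Hardness of Circuit Optimization

Janzing et al. [9] proved that testing whether a circuit is far from the identity is QMA-complete. The closest result to ours is by van de Wetering and Amy [21], who proved that T-count optimization is NP-hard. Their reduction uses a qubit for each Boolean variable and asks whether the T-count is zero. That question is solvable in time polynomial in $N$ and the circuit size. Kjelstrøm et al. [11] study approximate versions of circuit optimization. Recent work also establishes NP-completeness for CNOT synthesis [1] and Clifford synthesis [10], where the relevant group is finite for each fixed width. In Theorem 15 the width is fixed and equivalence is easy to test, so the hardness lies entirely in the search for a short circuit.

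### 8.2 Optimization Techniques

**Local and search-based methods.** OAC [2] and POPQC [14] guarantee local optimality with respect to an oracle. QALM [22] interleaves search with rule-based optimization to escape local minima. Our question comes from the contrast in [14] between the hardness results that motivate local optimization and the narrow circuits on which it is evaluated.

**Exact synthesis.** Optimal synthesis is efficient for single-qubit Clifford+T circuits [12, 16] and for the CS-count of two-qubit Clifford+CS circuits [7]. For multi-qubit T-count, the provable algorithms of [8, 17] are exponential in $t$. Theorem 15 rules out any correct algorithm with running time $f(N)\,\mathrm{poly}(t)$, unless NP ⊆ BPP.

### 8.3 Proof Techniques

Channel matrices, denominator exponents and their residues come from [6, 8, 12]. Our use of Smith forms follows the arithmetic view of synthesis in [13, 19]. Identity (1) is the four-T-gate construction of a doubly controlled gate up to a relative phase [20]. Lohrey and Zetzsche [15] proved that subset sum is NP-complete in a direct product of two free groups, and Lemma 13 is a variant adapted to conjugates of Paulis. Comparing reversed rows with two stacks is a classical device in automata theory; see [3]. To our knowledge, the random padding, the alignment argument and the exact costing of tests are new.

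## 9 Discussion and Conclusion

This paper shows that exact, ancilla-free T-count optimization is NP-complete under randomized reductions on any fixed number of qubits from six upward. Global optimization is thus hard even when the entire unitary is available. For this objective, there is a complexity-theoretic reason to accept weaker guarantees on narrow circuits as well as wide ones.

Our proof does not cover two to five qubits, clean ancillas or measurements. It also does not cover total gate count with arbitrary rotation angles, which is the main setting of the experiments in [14]. The gap that we obtain is additive, so a polynomial-time $(1+\epsilon)$-approximation on fixed width remains possible. Removing the randomness from the reduction is also open.
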